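\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\newcommand{\scp}[2]{\langle #1, #2\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\ts}{\textstyle}
\newcommand{\drop}{\cl B}
\newcommand{\ie}{\emph{i.e.}, }

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem*{nnproposition}{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\title{ROP inception without coverings:\\ a short proof of the sign product embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic random sketches, or rank-one projections (ROP), allow one to estimate the squared correlation between a sparse signal and a fixed pattern without recovering the signal. The guarantee behind this is the sign product embedding (SPE) of Delogne, Schellekens and Jacques, which they prove with sub-exponential concentration and a covering of lifted sparse signals. In this paper, we give a short, self-contained proof that needs neither tool. Symmetrisation erases the pattern and leaves a product of two independent Gaussian matrices. Applied to a single Gaussian vector, this product returns a vector whose length is a product of three independent $\chi$ variables, with explicit moments. Markov's inequality then yields the SPE for all $k$-sparse signals of $\bb R^n$, with distortion $\delta$ and exponentially small failure probability, from $m \geq 1200\,\delta^{-2}k\log(en/k)$ measurements.
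\end{abstract}

\section{Introduction}
\label{sec:intro}

A random sketch of a signal is most useful when questions about the signal can be answered from the sketch alone. For linear sketches, such answers come from the near-preservation of scalar products~\cite{SPWCM}. Some optical devices, however, record only the \emph{squares} of random projections, and do not reveal the projection vectors~\cite{saade}.

Delogne, Schellekens and Jacques~\cite{DSJ} showed that estimation remains possible in this setting. After the measurements are subtracted in pairs, the correlation between the sketch of a sparse signal $\bs x$ and the \emph{signs} of the sketch of a pattern $\bs u$ is close to a multiple of $\scp{\bs u}{\bs x}^2$, uniformly in $\bs x$. This \emph{sign product embedding} (SPE) has its origin in one-bit compressive sensing~\cite{JKD13} and was later tested on optical hardware~\cite{DSDJ}. The complex analogue of the underlying random matrix had appeared in one-bit phase retrieval~\cite{MR13}, where it was analysed without sparsity through the matrix Bernstein inequality. The only proof of the quadratic SPE that we know of is that of~\cite{DSJ}, summarised again in~\cite{DSDJ}. It establishes concentration for one signal, applies it on a covering of the matrices $\bs x\bs x^\top$, and then controls the error made between the points of the covering.

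In this work, we replace these three stages by one moment computation. The pattern enters the random part of the error only through signs, so that \emph{symmetrisation} removes it. What remains on each support is a product $\bs G^\top\bs H$ of independent Gaussian matrices. We bound its norm by applying it to one Gaussian \emph{test vector} $\bs z$, because the moments of $\|\bs G^\top\bs H\bs z\|$ can be written down exactly.

Both devices are known, and our contribution is to observe that together they give the whole SPE. Symmetrisation is classical~\cite[Lemma 6.3]{LT91}, and Plan and Vershynin~\cite{PV13} used it to remove the signs of linear one-bit measurements. Estimating a matrix norm from a random vector goes back at least to Dixon~\cite{Dixon}; Sankar, Spielman and Teng~\cite[Thm.~3.3]{SST} applied the idea to inverses of Gaussian matrices. High moments of random vectors replace coverings in the work of Harrow~\cite[Sec.~3]{Harrow}, and the ratio of moments that we meet also determines the $p$-summing constants of Euclidean space~\cite{Gordon,LN19}. None of these results is invoked in our proof.

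We recall the sketching model in Sec.~\ref{sec:model}, state the SPE in Sec.~\ref{sec:spe}, and compare both statement and proof with those of~\cite{DSJ} in Sec.~\ref{sec:compare}. The complete argument is in App.~\ref{sec:proofs}.

\section{Sketching with debiased rank-one projections}
\label{sec:model}

Let $\bs a_1,\bs b_1,\ldots,\bs a_m,\bs b_m$ be independent $\cl N(\bs 0,\bs I_n)$ vectors. A quadratic measurement $(\bs a_i^\top\bs x)^2$ of $\bs x\in\bb R^n$ is a rank-one projection (ROP) of $\bs x\bs x^\top$. The \emph{debiased} ROP operator (DROP)~\cite{chen,DSJ} collects differences of such measurements,
\begin{equation}
\label{eq:drop}
\drop(\bs x) := \big( (\bs a_i^\top\bs x)^2 - (\bs b_i^\top\bs x)^2 \big)_{i=1}^m \in \bb R^m .
\end{equation}
The pair $(\bs a_i,\bs b_i)$ is written $(\bs a_{2i},\bs a_{2i+1})$ in~\cite{DSJ}. As noted there, each difference of squares factorises:
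\begin{equation}
\label{eq:factor}
\ts \drop_i(\bs x) = 2\,(\bs g_i^\top\bs x)(\bs h_i^\top\bs x),\qquad
\bs g_i := \frac{1}{\sqrt2}(\bs a_i-\bs b_i),\quad \bs h_i := \frac{1}{\sqrt2}(\bs a_i+\bs b_i).
\end{equation}
This change of variables is orthogonal, so $\bs g_1,\bs h_1,\ldots,\bs g_m,\bs h_m$ are again independent $\cl N(\bs 0,\bs I_n)$ vectors.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\sign$ acts entry by entry, and logarithms are natural. For an integer $1\leq k\leq n$, $\Sigma_k$ is the set of vectors of $\bb R^n$ with at most $k$ non-zero entries.

\section{Signal estimation from signed sketches}
\label{sec:spe}

The following proposition is the main result of~\cite{DSJ}, with explicit constants and without $\delta$ inside the logarithm. Its proof is given in App.~\ref{sec:proofs}.

\begin{proposition}
\label{prop:spe}
Fix a unit vector $\bs u\in\bb R^n$ and $0<\delta<1$, and set $\kappa=\pi/4$. If
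\begin{equation}
\label{eq:m}
\ts m \geq 1200\,\delta^{-2}\,k\log(\frac{en}{k}),
\end{equation}
then, with probability greater than $1-3\exp(-\delta^2m/1200)$, every $\bs x\in\Sigma_k$ satisfies
\begin{equation}
\label{eq:spe}
\ts \Big|\frac{\kappa}{m}\scp{\sign(\drop(\bs u))}{\drop(\bs x)} - \scp{\bs u}{\bs x}^2\Big| \leq \delta\|\bs x\|^2 .
\end{equation}
\end{proposition}

The $m$ bits $\sign(\drop(\bs u))$ thus suffice to estimate $\scp{\bs u}{\bs x}^2$ from $\drop(\bs x)$, for all sparse signals at once. The pattern $\bs u$ need not be sparse. Since the Gaussian law is invariant under orthogonal maps, sparsity may be understood in any fixed orthonormal basis. Handling $S$ patterns simultaneously adds only $\log S$ to $k\log(en/k)$ in~\eqref{eq:m} (see Cor.~\ref{cor:set} in App.~\ref{sec:proofs}).

\section{Comparison with the original result}
\label{sec:compare}

We first check that Prop.~\ref{prop:spe} has the full strength of~\cite[Prop.~1]{DSJ}. That result asserts~\eqref{eq:spe} on $\Sigma_k$, with probability above $1-C\exp(-c\delta^2m)$, under the condition
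\begin{equation}
\label{eq:m-orig}
\ts m\geq C\delta^{-2}k\log(\frac{n}{k\delta}),
\end{equation}
for unspecified constants $C,c>0$. The condition actually used in its proof has $\log(\frac{4n}{k\delta})$ in place of $\log(\frac{n}{k\delta})$. With $C=1200$, this implies~\eqref{eq:m} for \emph{all} $n$, $k$ and $\delta$, as $4/\delta>e$. As for~\eqref{eq:m-orig} itself, whenever $\frac{n}{k\delta}\geq r>1$ we have
$$
\ts \log(\frac{en}{k})\leq 1+\log(\frac{n}{k\delta})\leq(1+\frac{1}{\log r})\log(\frac{n}{k\delta}),
$$
so that~\eqref{eq:m-orig} implies~\eqref{eq:m} with $C=1200\,(1+1/\log r)$. For instance, $C=3000$ covers all cases where $k\leq n/2$ or $\delta\leq1/2$.

The logarithm in~\eqref{eq:m-orig} has to be read in this usual way, \ie as bounded away from zero, for otherwise no constants $C,c$ would do. Indeed, take $k=n$ and $\delta=e^{-1/n}$. A large enough fixed $m$ then satisfies both~\eqref{eq:m-orig} and $C\exp(-c\delta^2m)\leq1/2$ for every $n$. For $n\geq2m$, let $\bs x$ be the component of $\bs a_1$ orthogonal to the other $2m-1$ vectors in~\eqref{eq:drop}. Then $\drop(\bs x)=(\|\bs x\|^4,0,\ldots,0)$, and~\eqref{eq:spe} forces $\|\bs x\|^2\leq2m/\kappa$. Since $\|\bs x\|^2\sim\chi^2_{n-2m+1}$, the probability of this event tends to zero as $n\to\infty$. Conversely, the removal of $\delta$ from the logarithm is not particular to our method, as a covering of constant radius achieves it too.

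We next compare the proofs. Both start by computing the mean of the estimator. From there, the proof in~\cite{DSJ} imports the relations between sub-Gaussian and sub-exponential norms and Bernstein's inequality~\cite{versh12}, as well as a bound on the covering numbers of low-rank matrices~\cite{canplan11}. It ends with a self-bounding argument in which rank-two differences are split into rank-one pieces. One could shorten this by covering spheres instead of matrices~\cite[Lemmas 5.2 and 5.4]{versh12}, or by adapting the variational argument of~\cite[Prop.~2]{Zhiv}. Either variant still needs a sub-exponential estimate at a fixed point, followed by a volume argument that makes it uniform. The proof below has neither stage, and it quotes no bound on random matrices. Its only analytic inputs are convexity, Markov's inequality and the moments of the $\chi^2$ distribution, and its only union bound is over supports.

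\section{Conclusion and perspectives}

The SPE of quadratic sketches reduces, after symmetrisation, to the moments of a product of three $\chi$ variables. This gives an elementary proof with explicit constants, which we have not tried to optimise. The price is a reliance on the exact Gaussian law and on the fact that $\Sigma_k$ is a union of subspaces. It would be interesting to know whether a test vector can handle, just as briefly, signal sets described only by their Gaussian mean width.

\appendix

\section{Proofs}
\label{sec:proofs}

We begin with the test vector computation, which involves neither the pattern nor sparsity.

\begin{proposition}[Gaussian products]
\label{prop:product}
Let $\bs G,\bs H\in\bb R^{m\times k}$ be independent matrices with independent $\cl N(0,1)$ entries. For every integer $q$ with $k\leq q\leq m$,
$$
\bb E\|\bs G^\top\bs H\|^{2q}\leq(8e\,qm)^q .
$$
\end{proposition}

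\begin{proof}
Let $\mu_d:=d(d+2)\cdots(d+2q-2)$ be the $q$-th moment of the $\chi^2_d$ distribution, and draw $\bs z\sim\cl N(\bs 0,\bs I_k)$ independently of $\bs G,\bs H$. For a fixed matrix $\bs W\in\bb R^{k\times k}$, take a unit vector $\bs v$ with $\|\bs W^\top\bs v\|=\|\bs W\|$. As $\|\bs W\bs z\|\geq|\bs v^\top\bs W\bs z|$ and $\bs v^\top\bs W\bs z\sim\cl N(0,\|\bs W\|^2)$, we have $\bb E\|\bs W\bs z\|^{2q}\geq\mu_1\|\bs W\|^{2q}$. Applying this conditionally to $\bs W=\bs G^\top\bs H$ gives
$$
\mu_1\,\bb E\|\bs G^\top\bs H\|^{2q}
\leq \bb E\|\bs G^\top\bs H\bs z\|^{2q}
= \mu_k\,\bb E\|\bs H\bs z\|^{2q}
= \mu_k\mu_m\,\bb E\|\bs z\|^{2q}
= \mu_k^2\,\mu_m ,
$$
because $\bs G^\top$ and $\bs H$ each map a fixed vector $\bs w$ to an $\cl N(\bs 0,\|\bs w\|^2\bs I)$ vector. Finally, $\mu_1\geq q!\geq(q/e)^q$, while $\mu_d\leq(d+q)^q$ by the AM--GM inequality. Hence $\mu_k^2\mu_m/\mu_1\leq(2q)^{2q}(2m)^q(e/q)^q=(8e\,qm)^q$.
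\end{proof}

We can now restate and prove the SPE.

\begin{nnproposition}[\ref{prop:spe}]
Fix a unit vector $\bs u\in\bb R^n$ and $0<\delta<1$, and set $\kappa=\pi/4$. If
\begin{equation}
\ts m \geq 1200\,\delta^{-2}\,k\log(\frac{en}{k}), \tag{\ref{eq:m}}
\end{equation}
then, with probability greater than $1-3\exp(-\delta^2m/1200)$, every $\bs x\in\Sigma_k$ satisfies
\begin{equation}
\ts \Big|\frac{\kappa}{m}\scp{\sign(\drop(\bs u))}{\drop(\bs x)} - \scp{\bs u}{\bs x}^2\Big| \leq \delta\|\bs x\|^2 . \tag{\ref{eq:spe}}
\end{equation}
\end{nnproposition}

\begin{proof}
First, we write the error as a centred quadratic form. By~\eqref{eq:factor}, the sign of $\drop_i(\bs u)$ is $\sigma_i:=\sign(\bs g_i^\top\bs u)\sign(\bs h_i^\top\bs u)$, which is $\pm1$ almost surely. The component of $\bs g_i$ orthogonal to $\bs u$ is centred and independent of $\bs g_i^\top\bs u$, so $\bb E[\sign(\bs g_i^\top\bs u)\,\bs g_i]=\bb E|\bs g_i^\top\bs u|\,\bs u=\sqrt{2/\pi}\,\bs u$, and likewise for $\bs h_i$. By independence, $\bs X_i:=\sigma_i\,\bs g_i\bs h_i^\top$ has mean $\frac2\pi\bs u\bs u^\top$. The left-hand side of~\eqref{eq:spe} is therefore $|\bs x^\top\bs Q\bs x|$, with
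$$
\ts \bs Q:=\frac{\pi}{2m}\sum_{i=1}^m(\bs X_i-\bb E\bs X_i).
$$
For a set $T$ of $k$ indices, let $\|\cdot\|_T$ denote the operator norm of the $T\times T$ submatrix. It suffices to show that $\|\bs Q\|_T\leq\delta$ for all such $T$. Set $q:=\lfloor\delta^2m/600\rfloor$, so that $k\leq q\leq m$ by~\eqref{eq:m}.

\medskip
Second, we symmetrise. Let $(\bs X_i')$ be an independent copy of $(\bs X_i)$, and let $(\varepsilon_i)$ be uniform signs, independent of each other and of everything else. Jensen's inequality, the symmetry of the independent matrices $\bs X_i-\bs X_i'$, and the convexity of $\|\cdot\|_T^{2q}$ give in turn
\begin{align*}
\ts \bb E\|\sum_i(\bs X_i-\bb E\bs X_i)\|_T^{2q}
&\ts\leq \bb E\|\sum_i(\bs X_i-\bs X_i')\|_T^{2q}\\
&\ts= \bb E\|\sum_i\varepsilon_i(\bs X_i-\bs X_i')\|_T^{2q}
\leq 2^{2q}\,\bb E\|\sum_i\varepsilon_i\sigma_i\,\bs g_i\bs h_i^\top\|_T^{2q}.
\end{align*}
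Conditionally on the Gaussian vectors, the $\varepsilon_i\sigma_i$ are independent uniform signs. They are thus independent of these vectors, and $(\varepsilon_i\sigma_i\bs g_i,\bs h_i)_{i=1}^m$ has the same law as $(\bs g_i,\bs h_i)_{i=1}^m$. The $T\times T$ submatrix of the last sum is hence distributed as $\bs G^\top\bs H$ in Prop.~\ref{prop:product}, and
$$
\ts \bb E\|\bs Q\|_T^{2q}\leq(\frac{\pi}{m})^{2q}\,(8e\,qm)^q=\big(\frac{8\pi^2e\,q}{m}\big)^q .
$$

\medskip
Finally, since $8\pi^2e^2<600$, Markov's inequality yields
\begin{equation}
\label{eq:one-support}
\ts \bb P\big[\|\bs Q\|_T>\delta\big]\leq\big(\frac{8\pi^2e\,q}{\delta^2m}\big)^q\leq e^{-q}<3\exp(-\delta^2m/600).
\end{equation}
By~\eqref{eq:m}, there are $\binom nk\leq(en/k)^k\leq\exp(\delta^2m/1200)$ sets $T$. Summing~\eqref{eq:one-support} over them concludes the proof.
\end{proof}

The same estimate gives the version for several patterns~\cite[Cor.~3]{DSJ}.

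\begin{corollary}
\label{cor:set}
Fix unit vectors $\bs u_1,\ldots,\bs u_S\in\bb R^n$ and $0<\delta<1$. If $m\geq1200\,\delta^{-2}(k\log(\frac{en}{k})+\log S)$, then, with probability greater than $1-3\exp(-\delta^2m/1200)$, inequality~\eqref{eq:spe} holds for every $\bs x\in\Sigma_k$ and every $\bs u\in\{\bs u_1,\ldots,\bs u_S\}$.
\end{corollary}

To see this, sum~\eqref{eq:one-support} over the $S\binom nk\leq\exp(\delta^2m/1200)$ pairs formed by a pattern and a set $T$.

\begin{thebibliography}{99}
\small

\bibitem{canplan11} E.~J. Cand\`es and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inf. Theory}, 57(4), 2342--2359, 2011.

\bibitem{chen} Y. Chen, Y. Chi and A.~J. Goldsmith, Exact and stable covariance estimation from quadratic sampling via convex programming. \emph{IEEE Trans. Inf. Theory}, 61(7), 4034--4059, 2015.

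\bibitem{SPWCM} M.~A. Davenport, P.~T. Boufounos, M.~B. Wakin and R.~G. Baraniuk, Signal processing with compressive measurements. \emph{IEEE J. Sel. Topics Signal Process.}, 4(2), 445--460, 2010.

\bibitem{DSJ} R. Delogne, V. Schellekens and L. Jacques, ROP inception: signal estimation with quadratic random sketching. \emph{ESANN}, 2022. arXiv:2205.08225.

\bibitem{DSDJ} R. Delogne, V. Schellekens, L. Daudet and L. Jacques, Signal processing with optical quadratic random sketches. arXiv:2212.00660, 2022.

\bibitem{Dixon} J.~D. Dixon, Estimating extremal eigenvalues and condition numbers of matrices. \emph{SIAM J. Numer. Anal.}, 20(4), 812--814, 1983.

\bibitem{Gordon} Y. Gordon, On $p$-absolutely summing constants of Banach spaces. \emph{Israel J. Math.}, 7, 151--163, 1969.

\bibitem{Harrow} A.~W. Harrow, The church of the symmetric subspace. arXiv:1308.6595, 2013.

\bibitem{JKD13} L. Jacques, K. Degraux and C. De Vleeschouwer, Quantized iterative hard thresholding: bridging 1-bit and high-resolution quantized compressed sensing. \emph{SampTA}, 105--108, 2013.

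\bibitem{LN19} R. Lata{\l}a and P. Nayar, Hadamard products and moments of random vectors. arXiv:1907.09812, 2019.

\bibitem{LT91} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MR13} Y. Mroueh and L. Rosasco, Quantization and greed are good: one bit phase retrieval, robustness and greedy refinements. arXiv:1312.1830, 2013.

\bibitem{PV13} Y. Plan and R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inf. Theory}, 59(1), 482--494, 2013.

\bibitem{saade} A. Saade, F. Caltagirone, I. Carron, L. Daudet, A. Dr\'emeau, S. Gigan and F. Krzakala, Random projections through multiple optical scattering: approximating kernels at the speed of light. \emph{IEEE ICASSP}, 6215--6219, 2016.

\bibitem{SST} A. Sankar, D.~A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28(2), 446--476, 2006. arXiv:cs/0310022.

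\bibitem{versh12} R. Vershynin, Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 210--268, Cambridge University Press, 2012.

\bibitem{Zhiv} N. Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

\end{thebibliography}

\end{document}
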